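# Which Normalized Spectral Filters Are Rescaled Gradients? Rigidity Without Analyticity in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalized spectral update applies a scalar filter $h$ to $d$ singular values divided by their norm. A recent theorem shows that, at Frobenius scale, an odd analytic filter has a positive integrating factor only if it is a binomial. That theorem needs $d\ge4$ unless $h$ is a polynomial. This paper settles the remaining case $d=3$ and removes the hypotheses on $h$.

For every $d\ge3$ and every Schatten normalizer with $1\le p<\infty$, a filter with a positive $C^1$ integrating factor is $at^{p-1}+ct^\gamma$, is $t^{p-1}(a+c\log t)$, or equals $at^{p-1}$ below $2^{-1/p}$. The first two families always have such a factor. The third has one when the filter is $C^1$ and the pairing of output with input never vanishes.

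At Frobenius scale and for $d\ge3$, we also determine exactly which nonnegative filters give the subgradient directions of a norm, without assuming continuity or measurability. Finally, consider a Frobenius-normalized Taylor–Newton–Schulz composition with slope $K$ at zero, other than the identity and one cubic step. For $d\ge3$, its least worst-case angle to a gradient field has order $\min\{1,\sqrt d/K\}$, with absolute constants. The lower bound covers all norms, while the upper bound allows nonconvex potentials.

## 1 Introduction

Write $G=U\operatorname{diag}(s)W^\top$. The polar factor $UW^\top$ is a subgradient of the nuclear norm, which makes idealized Muon a steepest-descent method. Finite Newton–Schulz iterations, as used by Jordan et al. (2024), replace it by a filtered matrix. Without the numerical stabilizer, this matrix is

$$U\operatorname{diag}\big(h(s_i/\|s\|_2)\big)W^\top .$$

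A step size can absorb any positive scalar, so the relevant question concerns directions:

> *Which filters become a gradient, or a subgradient of a norm, after multiplication by a positive function of the input?*

Anonymous (2026, Theorem 9) answered the gradient question for odd analytic filters with $d\ge4$ and for odd polynomials with $d\ge3$. Only $at+ct^{2k+1}$ qualifies. That paper leaves analytic filters in dimension three open. It also gives a smooth non-binomial example, showing that its conclusion fails without analyticity.

We show that this failure is confined to $t\ge1/\sqrt2$, a range that at most one normalized singular value can occupy when $d\ge3$. Below that threshold, integrability itself forces analyticity. We then decide which filters come from norms, and measure how far Taylor–Newton–Schulz directions are from every gradient field.

**Table 1: Comparison with the earlier results.** Here $K$ is the slope of the Taylor composition at zero.

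| | Anonymous (2026) | this paper |
|---|---|---|
| filters in the necessity theorem | odd, analytic on $(-1,1)$ | arbitrary functions |
| dimension | $d\ge4$; polynomials for $d=3$ | $d\ge3$ |
| normalizer for integrating factors | Frobenius | Schatten, $1\le p<\infty$ |
| norm directions at Frobenius scale | exclusions and examples | exact test for all $h\ge0$ |
| Taylor angle to gradient fields | $O(d/K)$ | $\Theta(\min\{1,\sqrt d/K\})$ |

## 2 The Mathematical Object and Two Meanings of Integrability

Let $\Omega_d=(0,\infty)^d$ and $1\le p<\infty$. For any function $h:(0,1)\to\mathbb R$, put

$$r=\|s\|_p,\qquad x=s/r,\qquad q_i(s)=h(x_i),\qquad \omega=\sum_i q_i\,ds_i. \tag{1}$$

The filter has an *integrating factor* if $bq=\nabla V$ for some positive $b\in C^1(\Omega_d)$ and some $V\in C^2(\Omega_d)$.

It is *norm-derived* if there are a norm $N$ on $\mathbb R^d$ and a function $b>0$ with $b(s)q(s)\in\partial N(s)$ throughout $\Omega_d$. In this definition $b$ has no regularity and $N$ has no symmetry.

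A matrix norm restricts to a norm on diagonal matrices, so every exclusion below applies to matrices. Conversely, let $N$ be a symmetric gauge, meaning a norm invariant under signed permutations. Then $N\circ\sigma$ is a unitarily invariant norm, and $g\in\partial N(s)$ implies $U\operatorname{diag}(g)W^\top\in\partial(N\circ\sigma)(G)$ (Lewis, 1995).

## 3 Related Work

**Finite polar transforms.** Kim and Oh (2026) analyze the convergence of Muon with Taylor–Newton–Schulz steps. Li and Tsuchiya (2026) obtain a convex potential when the scale is held fixed. They also bound the scalar deficit $\int_0^1(1-h)$, and Appendix D reproves the version needed here. Shumaylov et al. (2026) show that unitarily invariant steepest descent preserves singular-value order. Wu et al. (2026) show that finite iterations can change the implicit bias of Muon.

**Closest integrability antecedent.** The problem comes from Anonymous (2026), and so do several ingredients:

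- the reduction to a collinearity determinant, and the binomial potential;
- the smooth example that motivates family (III) below;
- the use of cubic curves and transversality in the polynomial case;
- the perspective potential, which Appendix D uses without its convexifying term.

Fally (2022) studies the related integrability problem for demand with one price aggregator.

**Classical ingredients.** Three arcs whose collinearity is governed by addition lie on a cubic. This is a case of the converse of Abel's theorem (Pereira and Pirio, 2015, Chapter 4; see also Elekes and Szabó, 2024). Appendix A includes the classical trace argument because the associated differential is needed too. Braden and Byatt-Smith (1999) solve the analogous determinant equation with $P'$ in place of $yP'$. Gaining regularity by integration is a standard device for functional equations (Aczél, 1966). The closed curves in Appendix D are Ville cycles (Hurwicz and Richter, 1979), used quantitatively by Jerison and Jerison (1992).

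## 4 Directional Rigidity Without Analyticity

Consider three families of filters, with real parameters:

- **(I) Two powers:** $h(t)=at^{p-1}+ct^\gamma$, where $\gamma\ne p-1$.
- **(II) Logarithmic:** $h(t)=t^{p-1}(a+c\log t)$.
- **(III) Cap filters:** $h(t)=at^{p-1}$ for $t<2^{-1/p}$, with no formula prescribed beyond.

**Theorem 1 (Integrating-factor classification).** *Let $d\ge3$ and $1\le p<\infty$, and let $h:(0,1)\to\mathbb R$ be any function.*

1. *If $h$ has an integrating factor, then $h$ is $C^1$ and belongs to (I), (II) or (III).*
2. *Every filter in (I) or (II) has an integrating factor. So does every $C^1$ filter in (III) for which $s^\top q(s)$ never vanishes.*

*In particular, a positive filter has an integrating factor if and only if it is $C^1$ and belongs to one of the three families.*

*Proof sketch.* Write $h(t)=t^{p-1}P(t^p)$. Integrability makes three points of the curve $y\mapsto(P(y),yP'(y))$ collinear whenever their parameters sum to one. A nonconstant straight piece with $y<1/2$ spreads to the whole curve and gives (I) or (II). A curved piece lies on a cubic, and $y$ turns out to be a rational coordinate on its component. This leaves three local models, and continuing any of them leads to a pole inside $(0,1)$. Appendices A and B give the full proof.

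**Corollary 2 (The analytic case in dimension three).** *Let $p=2$ and $d\ge3$. An odd real-analytic filter on $(-1,1)$ has an integrating factor if and only if $h(t)=at+ct^{2k+1}$ for some integer $k\ge1$.*

*Proof.* An analytic cap filter is linear. The function $t\log t$ has no analytic extension through zero, and $t^\gamma$ has an odd analytic extension only when $\gamma$ is a positive odd integer. □

**Remark 3 (Why dimension three is different).** For $p=2$ and $d=3$, the filters

$$\frac{t}{(3t^2-1)^2}\qquad\text{and}\qquad\frac1{t(2t^2-1)}$$

satisfy $\omega\wedge d\omega=0$ away from their poles (Appendix A.5). Thus the local version of Theorem 1 is false in dimension three, and a global argument is necessary. The bound $d\ge3$ is optimal, since $t+t^3+t^5$ is integrable for $d=2$ (Anonymous, 2026, Appendix D).

## 5 Full Classification of Norm-Derived Directions

From now on $p=2$. Write $\bar t=\sqrt{1-t^2}$.

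**Theorem 4 (Norm classification).** *Let $d\ge3$ and let $h:(0,1)\to[0,\infty)$ be any function. Then $h$ is norm-derived if and only if $h>0$ and one of the following holds:*

1. *$h$ belongs to (I) or (II), and $h(t)/h(\bar t)$ is nondecreasing on $(0,1)$;*
2. *$h$ belongs to (III), and $h(t)/\bar t$ is nondecreasing on $(0,1)$.*

*In either case the norm can be chosen to be a symmetric gauge.*

*Proof sketch.* Convexity makes $h$ monotone below $1/\sqrt2$. Integrating the derivative of $\log N$ along short paths gives an implicit equation for $h$. That equation supplies enough differentiability for the collinearity argument. Convexity within each family then reduces to a planar condition. See Appendix C.

**Corollary 5 (Explicit thresholds).** *Let $d\ge3$.*

1. *A positive nondecreasing filter is norm-derived exactly when it belongs to (I), (II) or (III).*
2. *For $\tau>0$, the clipping filter $\min\{t,\tau\}$ is norm-derived exactly when $\tau\ge1/\sqrt2$.*
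3. *For $\kappa\le1$, the cubic $t-\kappa t^3$ is norm-derived exactly when $\kappa\le2/3$.*

*Proof.* Both ratio tests hold automatically for positive nondecreasing $h$. This proves the first claim, and the second follows.

For the cubic, the derivative of $h(t)/h(\bar t)$ has the sign of $1-\kappa+(3\kappa^2-4\kappa)z$, where $z=t^2\bar t^2\in(0,1/4]$. This expression is affine in $z$, with endpoint values $1-\kappa$ and $(1-\kappa/2)(1-3\kappa/2)$. □

## 6 A Sharp Depth–Dimension Law

The Taylor–Newton–Schulz stage of order $m\ge1$ is

$$f_m(t)=A_m\int_0^t(1-u^2)^m\,du,$$

where $A_m$ is fixed by $f_m(1)=1$. Orders one and two give the usual cubic and quintic, with $A_1=3/2$ and $A_2=15/8$. A composition $H=f_{m_L}\circ\dots\circ f_{m_1}$ has slope $K=H'(0)=\prod_iA_{m_i}$.

For the field (1) with $h=H$, define

$$\theta_d(H)=\inf_g\ \sup_{s\in\Omega_d}\angle\big(q(s),g(s)\big).$$

Here $g$ ranges over nowhere-zero fields on $\Omega_d$ that are gradients of $C^1$ functions or subgradient selections of finite convex functions.

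**Theorem 6 (Sharp angular separation).** *There is an absolute constant $c_0>0$ with the following property. For every $d\ge3$ and every Taylor composition $H$ other than the identity and $f_1$,*

$$c_0\min\Big\{1,\frac{\sqrt d}{K}\Big\}\le\theta_d(H)\le\frac\pi2\min\Big\{1,\frac{\sqrt d}{K}\Big\}. \tag{2}$$

*Proof sketch.* A perspective potential gives the upper bound. For the lower bound, we build a closed curve whose velocity always makes an acute angle with $q$. It moves two blocks of saturated singular values and one block with values of order $1/K$. No potential can increase all the way around it. See Appendix D.

## 7 Implications for Analysis and Design

Theorem 4 gives the same test in every dimension $d\ge3$. Unless a norm-derived filter is linear below $1/\sqrt2$, it belongs to a family with at most three parameters. Smooth sign approximations such as $\tanh(Kt)$ and $t/\sqrt{t^2+\varepsilon}$ are therefore excluded at Frobenius scale.

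Theorem 6 shows that depth does not remove the obstruction uniformly in dimension. For $L$ quintic steps, the angle to every norm stays bounded below when $d\ge(15/8)^{2L}$. At fixed $d\ge3$, it shows that the $O(1/K)$ norm approximation of Anonymous (2026, Proposition 34) has the optimal order.

## 8 Limitations

The converse in Theorem 1 is not asserted for cap filters whose pairing $s^\top q$ vanishes somewhere. Theorems 4 and 6 concern Frobenius normalization. If only norms may compete in (2), the angle lies between the orders $\min\{1,\sqrt d/K\}$ and $\min\{1,d/K\}$, and its dependence on $d$ is not determined here.

The constant $c_0$ is not optimized. All statements use exact arithmetic and no stabilizer, and none concerns training loss.

## 9 Conclusion

In dimension at least three, integrability leaves only two-power, logarithmic and cap filters. At Frobenius scale, one monotonicity test selects the norm directions among the positive ones. Apart from the identity and one cubic step, Taylor compositions approach a gradient direction uniformly exactly when $\sqrt d/K\to0$.

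## Reproducibility Statement

All proofs are in the appendices. None uses numerical computation.

## AI Usage Disclosure

An AI system derived the results and wrote the text. The proofs have not been machine-checked.

## A Complete proof of collinearity rigidity

Let $P:(0,1)\to\mathbb R$ be any function, and let $\mathcal U$ be the open set of points near which $P$ is $C^1$. On $\mathcal U$ put

$$E(y)=yP'(y),\qquad \Gamma(y)=(P(y),E(y)).$$

Let $\mathcal S$ be the set of positive triples with sum one.

**Proposition 7.** *Assume the following.*

- **(S)** *$P'\ne0$ on some open interval $J\subset\mathcal U\cap(0,1/2)$.*
- **(T)** *If $u,v\in\mathcal U$, $u+v<1$ and $P(u)\ne P(v)$, then $w=1-u-v$ lies in $\mathcal U$, and $\Gamma(w)$ lies on the line through $\Gamma(u)$ and $\Gamma(v)$.*
- **(B)** *$P$ is bounded on $[1/4,1/2)$.*

*Then $P=a+cy^\kappa$ with $\kappa\ne0$, or $P=a+c\log y$, on all of $(0,1)$.*

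### A.1 A straight piece spreads

Suppose $\Gamma$ maps an open subinterval of $J$ into a line $\Lambda$. The line is not vertical, so $P$ satisfies an equation $yP'=\kappa P+\lambda$ there. Hence $P$ agrees there with a function $P_0$ of the asserted form, with $c\ne0$. Note that $P_0'$ never vanishes.

Let $(\alpha,\beta)\subset(0,1)$ be the maximal open interval containing this piece on which $P=P_0$. Then $\alpha<1/2$. Suppose $(\alpha,\beta)\ne(0,1)$. Put $t=\alpha$ if $\alpha>0$, and $t=\beta$ otherwise. In both cases, every $u$ slightly larger than $\alpha$ satisfies

$$2\alpha<t+u<\min\{2\beta,1\}.$$

So $t+u$ is a sum of two distinct points of $(\alpha,\beta)$. By (T), the point $w=1-t-u$ lies in $\mathcal U$ and $\Gamma(w)\in\Lambda$.

If $P(u)=P(w)$ for all these $u$, differentiation gives $P'(u)=-P'(w)$. Since $\Lambda$ is not vertical, we also have $uP'(u)=wP'(w)$. Together these force $P'(u)=0$, which is false.

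Fix $u,w$ with $P(u)\ne P(w)$, and apply (T) to $(u',w)$ for $u'$ near $u$. It shows that $P$ is $C^1$ near $t$ and solves the same linear equation there. Uniqueness gives $P=P_0$ near $t$, contradicting maximality.

It remains to derive a contradiction when **no open subinterval of $J$ is mapped into a line**. Assume this for the rest of Appendix A.

### A.2 A smooth transversal triple

Let $\mathcal O$ be the open subset of $\mathcal S$ consisting of triples in $\mathcal U^3$ with pairwise distinct $P$-values. It contains a triple whose first two coordinates lie in $J$. Indeed, fix $m\in J$. Since $P$ is injective on $J$, the triple $(m+\varepsilon,m-\varepsilon,1-2m)$ works for all but at most two small $\varepsilon>0$.

On $\mathcal O$, collinearity reads

$$E(w)=\lambda E(u)+(1-\lambda)E(v),\qquad \lambda(u,v,w)=\frac{P(w)-P(v)}{P(u)-P(v)}.$$

Near a given triple, multiply by a narrow smooth bump $\chi(u)$ of integral one and integrate. Changing variables in the second term gives

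$$\begin{aligned}E(w)={}&\int\chi(u)\,\lambda(u,1-u-w,w)\,E(u)\,du\\&+\int\chi(1-v-w)\,[1-\lambda(1-v-w,v,w)]\,E(v)\,dv.\end{aligned}$$

If $P$ is $C^n$ near the three coordinates, the right side is $C^n$ in $w$. Then $P$ is $C^{n+1}$ near $w$. By symmetry and induction, $P$ is smooth near every coordinate of every triple in $\mathcal O$.

Let $D(u,v,w)$ be the determinant with rows $(1,\Gamma(u))$, $(1,\Gamma(v))$, $(1,\Gamma(w))$. Since $D=0$ on $\mathcal O$, its three partial derivatives are equal there. Each is nonzero exactly when the corresponding vector $\Gamma'$ is not parallel to the common line.

Fix $u\in J$ in our triple. If these derivatives vanished for all nearby $v$, then $\Gamma(v)$ would stay on the tangent line at $\Gamma(u)$. That is excluded. We may therefore fix a triple in $\mathcal O$, with first two coordinates in $J$, at which all three arcs cross the common line transversally.

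### A.3 The cubic and its differential

Write nearby lines as $E=\sigma P+Z$, and let $\sigma_0$ be the slope of the base line. The implicit function theorem gives smooth intersection parameters $y_i(\sigma,Z)$ for $i=1,2,3$. By (T) and local uniqueness, $\sum_iy_i=1$.

Put $X_i=P(y_i)$ and $e_i=\partial_Zy_i$. Implicit differentiation gives

$$e_i=\frac1{E'(y_i)-\sigma P'(y_i)}\ne0,\qquad \partial_\sigma y_i=X_ie_i.$$

The moments $M_n=\sum_iX_i^ne_i$ satisfy $M_0=M_1=0$. Moreover, $M_n$ and $M_{n+1}$ are the $Z$- and $\sigma$-derivatives of $\sum_i\int^{y_i}P^n$. Hence $\partial_ZM_{n+1}=\partial_\sigma M_n$. It follows that $\partial_Z^{n-1}M_n=0$, so $M_n$ is a polynomial in $Z$ of degree at most $n-2$.

Now fix $\sigma=\sigma_0$. Solving the Vandermonde system gives

$$e_i=\frac{M_2}{\prod_{j\ne i}(X_i-X_j)},$$

so $M_2$ is a nonzero constant. By Lagrange's identity, $M_{n+2}/M_2$ is the complete symmetric polynomial of degree $n$ in the $X_i$. Consequently their elementary symmetric polynomials of degrees $1,2,3$ have degrees at most $1,2,3$ in $Z$. Thus

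$$F(X,Z)=M_2^{-1}\prod_i\big(X-X_i(Z)\big)$$

is a polynomial of total degree three. It is squarefree because the $X_i$ are distinct.

On each arc put $X=P(y)$ and $Z=E(y)-\sigma_0P(y)$. Then $F=0$ and $dZ/dy=1/e_i=F_X\ne0$. Hence $P'=-F_Z$. Since $E=yP'$, all three arcs satisfy

$$dy=\frac{dZ}{F_X},\qquad yF_Z=-(Z+\sigma_0X). \tag{3}$$

### A.4 The parameter is a rational coordinate

Each arc consists of smooth points of the cubic, so it lies on one irreducible complex component. The first two arcs are not straight. They therefore lie on the unique nonlinear component $\mathcal C$, of degree $n\in\{2,3\}$.

On these two arcs $F_Z\ne0$. By (3), the rational function $Y=-(Z+\sigma_0X)/F_Z$ equals $y$ on both. The identity

$$dY=\frac{dZ}{F_X}=-\frac{dX}{F_Z} \tag{4}$$

holds at infinitely many points. It therefore holds on the normalization $\widetilde{\mathcal C}$ of the projective closure of $\mathcal C$.

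The form (4) has no zeros, as three cases show.

- At a smooth affine point of the cubic, one denominator is nonzero. The corresponding numerator is the differential of a local coordinate.
- On a branch through a singular affine point, let $e$ be the smaller vanishing order of the two centered coordinates. Both denominators vanish to order at least $e$, and one numerator has order $e-1$. So the form has a pole.
- At infinity use $X=\xi/\zeta$ and $Z=1/\zeta$. This chart suffices because $F$ has an $X^3$ term. With $\widehat F=\zeta^3F$, the form is $-d\zeta/\widehat F_\xi$, and the preceding cases apply.

Thus $Y:\widetilde{\mathcal C}\to\mathbb P^1$ ramifies only over infinity. If it has degree $\nu$ and $\widetilde{\mathcal C}$ has genus $g$, Riemann–Hurwitz gives $2g-2+2\nu\le\nu-1$. Hence $\nu=1$.

It follows that $P$ equals one rational function $R$ on the first two arcs, and that $y\mapsto(R,yR')$ parametrizes $\mathcal C$ birationally. Let $C_0$ be the monic least common denominator of $R$ and $yR'$, and put

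$$C_1=C_0R,\qquad C_2=C_0\,yR',\qquad \mathcal V=\operatorname{span}\{C_0,C_1,C_2\}.$$

These polynomials are independent, have no common zero, and have maximum degree $n$.

At a nonzero point, $yR'$ has a pole exactly when $R$ does, and its order is one higher. Therefore

$$\text{every nonzero root of }C_0\text{ is multiple and is a root of }C_1. \tag{5}$$

### A.5 Three local models

**Cubic case.** Let $n=3$, so the third arc also lies on $\mathcal C$. By transversality, $P'$ does not vanish identically on any piece of that arc. Move the triple slightly so that $P'(y_3)\ne0$. Then (3) gives $Y=y$, and hence $P=R$, near $y_3$ as well.

Collinearity now says that $\mathcal V$ contains $\prod_i(y-y_i)$ for all nearby triples in $\mathcal S$. The $y_i$ are distinct, so the two lowest coefficients of this product vary over an open set. Therefore

$$\mathcal V=\operatorname{span}\{1,\ y,\ y^3-y^2\}.$$

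The roots of a cubic in this space sum to one. By (5), $C_0$ is one of

$$1,\qquad y,\qquad (y-\tfrac13)^3,\qquad y(y-\tfrac12)^2.$$

Modulo affine functions, write $C_1=c(y^3-y^2)$. For $C_0=1$ this gives $C_2=c(3y^3-2y^2)$, and for $C_0=y$ it gives $C_2=c(2y^3-y^2)$. In both cases $C_2\in\mathcal V$ forces $c=0$, contradicting $n=3$.

In the other two cases, choose $a$ so that $C_1-aC_0$ is affine. By (5), it vanishes at the multiple root. Writing $R_i$ for the formula of $P$ near $y_i$, we obtain, with $c\ne0$,

$$\text{(A)}\quad R_1=R_2=R_3=a+\frac{c}{(y-1/3)^2},$$

$$\text{(B}'\text{)}\quad R_1=R_2=R_3=a+\frac{c}{y(y-1/2)}.$$

Both formulas do give $C_0,C_1,C_2\in\operatorname{span}\{1,y,y^3-y^2\}$. Hence they satisfy the collinearity equation on $\mathcal S$ away from their poles. With the computation in Appendix B, this proves Remark 3.

**Conic case.** Let $n=2$, so $\mathcal V$ consists of all polynomials of degree at most two. For $w$ near $y_3$, define a linear functional on $\mathcal V$ by

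$$\ell(C_0)=1,\qquad \ell(C_1)=P(w),\qquad \ell(C_2)=E(w).$$

Collinearity says that $\ell$ annihilates $(y-u)(y-v)$ for nearby $u,v$ with $u+v=1-w$. The product $uv$ varies at fixed $w$, so

$$\ell(1)=0,\qquad \ell(y^2)=(1-w)\ell(y).$$

By (5), $C_0$ is $1$, $y$ or $(y-y_0)^2$.

- The choice $C_0=1$ contradicts $\ell(C_0)=1$.
- If $C_0=y$, write $C_1=cy^2+ay+c'$, so that $C_2=cy^2-c'$. Independence gives $c\ne0$. Then $P(w)=a+c(1-w)$ and $E(w)=c(1-w)$. This contradicts $E=wP'$.
- If $C_0=(y-y_0)^2$, write $C_1=aC_0+c(y-y_0)+c'$. By (5), $c'=0$ unless $y_0=0$. In either case $C_2=-cy-2c'$, and independence gives $c\ne0$.

In the last case,

$$P(w)=a+\frac c{1-2y_0-w},\qquad E(w)=-\frac c{1-2y_0-w}.$$

The relation $E=wP'$ forces $y_0=1/2$. This gives the third model:

$$\text{(C)}\quad R_1=R_2=a+\frac c{y-1/2},\qquad R_3=a-\frac cy.$$

### A.6 Continuation to a pole

Fix the model that occurs. Its three points $(R_i(y_i),y_iR_i'(y_i))$ are collinear wherever they are defined on $\mathcal S$, because this is a rational identity valid on an open set.

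Let $\mathcal S^*\subset\mathcal S$ be the set where the values $R_i(y_i)$ are finite and pairwise distinct. Let $\mathcal Z\subset\mathcal S^*$ consist of the triples for which $P=R_i$ near $y_i$ for each $i$. This set is open and nonempty.

It is also closed in $\mathcal S^*$. Given $y^*\in\mathcal S^*$, choose $\delta>0$ so that the intervals $(y_i^*-2\delta,y_i^*+2\delta)$ lie in $(0,1)$, avoid the poles of the respective $R_i$, and have pairwise disjoint images. Suppose $y\in\mathcal Z$ and $\|y-y^*\|_\infty<\delta$. Let $\rho\in(0,\delta]$ be maximal such that $P=R_i$ on $(y_i-\rho,y_i+\rho)$ for all $i$.

For $|t|<\min\{2\rho,\delta\}$, apply (T) to $y_2-t/2$ and $y_3-t/2$. It shows that $P(y_1+t)$ is $C^1$ and satisfies a nonsingular linear first-order equation. The function $R_1(y_1+t)$ satisfies the same equation, so the two agree on this range. The other indices are treated alike. Thus $\rho=\delta$ and $y^*\in\mathcal Z$.

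So $\mathcal Z$ contains a whole component of $\mathcal S^*$. The components are explicit.

- In (A), the deleted lines are $y_i=y_j$ and $y_i=1/3$. All pass through the center of $\mathcal S$, so every component accumulates there. Hence $P$ is unbounded near $1/3$.
- In (B′), the deleted lines are $y_i=y_j$ and $y_i=1/2$. Up to permutation, the components are $\{1/2>y_1>y_2>y_3\}$ and $\{y_1>1/2>y_2>y_3\}$.
- In (C), the deleted lines are $y_1=y_2$, $y_1=1/2$ and $y_2=1/2$. Up to exchanging the first two indices, the components are $\{1/2>y_1>y_2\}$ and $\{y_1>1/2>y_2\}$.

In each component listed for (B′) and (C), $y_2$ can increase to $1/2$, and then $|P(y_2)|\to\infty$. Every model therefore contradicts hypothesis (B). This proves Proposition 7. □

## B Proof of the integrating-factor classification

Put $z_i=s_i^p$, $T=\sum_iz_i$, $y_i=z_i/T$, and $h(t)=t^{p-1}P(t^p)$. Then

$$\omega=\frac{r^{1-p}}p\,\eta,\qquad \eta=\sum_iP(y_i)\,dz_i.$$

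**Necessity.** If $bq=\nabla V$, then $q$ is $C^1$. Restricting to a smooth curve parametrized by $x_1$ shows that $h$, and hence $P$, is $C^1$.

A positive $C^1$ multiple of $\eta$ is closed, so $\eta\wedge d\eta=0$. Since $dy_i=(dz_i-y_i\,dT)/T$,

$$d\eta=-\frac1T\,dT\wedge\sum_iE(y_i)\,dz_i.$$

Thus $\eta\wedge d\eta=0$ says exactly that the vectors $\mathbf 1$, $(P(y_i))_i$ and $(E(y_i))_i$ are dependent. For $d=3$ this gives (T). For $d\ge4$ it gives collinearity for all positive triples with sum less than one, and (T) follows by continuity. Hypothesis (B) also follows from continuity.

If $P$ is constant on $(0,1/2)$, then $h$ is in (III). Otherwise (S) holds, and Proposition 7 puts $h$ in (I) or (II).

**Sufficiency for (I) and (II).** Take respectively

$$V=\frac{ar^{\gamma+1}+c\sum_is_i^{\gamma+1}}{\gamma+1},\qquad V=\frac1p\sum_is_i^p\,(a+c\log x_i). \tag{6}$$

When $\gamma=-1$, replace the first formula by $a\log r+c\sum_i\log s_i$. Differentiation gives $\nabla V=r^\gamma q$, where $\gamma=p-1$ in family (II).

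**Sufficiency for (III).** Put $B(y)=a(1-y)+yP(y)$. This is the value of $x^\top q$ when $y_1=y$ and the other coordinates are equal. It is therefore nonzero and has the sign of $a$. Define

$$k(y)=\int_0^y\frac{P(u)-a}{B(u)}\,du,\qquad V=\operatorname{sign}(a)\Big[\log T+\sum_ik(y_i)\Big].$$

The function $k$ is $C^2$ and vanishes on $(0,1/2]$.

Near any point of $\Omega_d$, all coordinates except possibly one, say $y_1$, are below $1/2$. There

$$\eta=a\,dT+(P(y_1)-a)\,dz_1=TB(y_1)\big[d\log T+k'(y_1)\,dy_1\big]=T\,|x^\top q|\,dV.$$

This gives a positive $C^1$ integrating factor and proves Theorem 1. □

## C Proof of the norm classification

We use the following chain rule. Let $N$ be finite and convex, let $g$ be a subgradient selection, and let $s(t)$ be piecewise $C^1$. Then $N\circ s$ is locally Lipschitz and

$$\frac d{dt}N(s(t))=g(s(t))^\top\dot s(t)\quad\text{almost everywhere}. \tag{7}$$

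Indeed, $t'\mapsto N(s(t'))-g(s(t))^\top s(t')$ is minimized at $t'=t$.

In C.1–C.3, assume $h\ge0$ and $bq\in\partial N$. Write $h(t)=tP(t^2)$ and $y_i=x_i^2$.

### C.1 Order, positivity, and continuity almost everywhere

Homogeneity gives $b\,s^\top q=N>0$. Therefore

$$\beta:=\frac q{s^\top q}\in\frac{\partial N}N.$$

By (7), increments of $\log N$ are line integrals of $\beta$. In particular, $\varphi(y)=2\log N(\sqrt y)$ is locally Lipschitz on the open simplex, and along every segment

$$d\varphi=\frac{\sum_iP(y_i)\,dy_i}{\sum_iy_iP(y_i)}. \tag{8}$$

**Order.** The field $\beta$ commutes with permutations. Integrating from $\mathbf 1$ shows that $N$ is permutation invariant on $\Omega_d$. The subgradient inequality between $s$ and a transposition of $s$ then gives $(s_i-s_j)(q_i-q_j)\ge0$. Hence

$$h(t)\le h(t')\qquad\text{if }t<t'\text{ and }t^2+t'^2<1. \tag{9}$$

So $h$ is nondecreasing on $(0,1/\sqrt2\,]$. This proves (B) and shows that $P$ has locally bounded variation on $(0,1/2)$.

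**Positivity.** Suppose $h$ has a zero. By (9), $P$ vanishes on a maximal interval $(0,\ell)$. Positive pairing at $\mathbf 1$ gives $\ell\le1/d$, and monotonicity gives $P>0$ on $(\ell,1/2)$.

Choose a point with $y_1=\ell$ and $y_3=\ell/2$. On a small box around it, $q_3=0$, so $N$ is independent of $s_3$ by (7). Slightly increasing $s_3$ gives a point $s^+$ with $y_1<\ell$. Slightly decreasing it gives a point $s^-$ with $\ell<y_1<1/2$.

Near $s^+$, the norm is independent of $s_1$. The same then holds near $s^-$, contradicting $q_1(s^-)>0$. Thus $h>0$.

**Continuity.** At a differentiability point of $N$, every subgradient selection is continuous, and so is $\beta$. By homogeneity and Fubini's theorem, almost every $y_1\in(0,1)$ occurs at such a point. Vary $y_1$ against $y_3$, keeping $y_2$ fixed, in the identity

$$P(y_1)=P(y_2)\frac{\beta_1s_2}{\beta_2s_1}.$$

This shows that $P$ is continuous at almost every point of $(0,1)$. In particular, it is measurable.

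### C.2 Regularity from an implicit equation

**Lemma 8.** *Let $(u,v,w)\in\mathcal S$. Suppose $P$ is continuous at $v$ and $w$, and $P(v)\ne P(w)$.*

1. *If $P$ has bounded variation near $v$, then it is Lipschitz near $u$.*
2. *If $P$ is Lipschitz near $v$, then it is $C^1$ near $u$.*

*Proof.* For $d=3$, put $\sigma=1$ and $B_0=0$. For $d\ge4$, freeze $y_4,\dots,y_d$ at very small positive values, and put

$$\sigma=1-\sum_{i\ge4}y_i,\qquad B_0=\sum_{i\ge4}y_iP(y_i).$$

Let $u'$ be near $u$, let $w'$ range over a short interval $[w_0,w_1]$ around $w$, and set $v'=\sigma-u'-w'$. We can arrange that $P(v')$ and $P(w')$ are bounded above and away from zero. We can also arrange that their difference has fixed sign and is bounded away from zero.

For $\xi\ge0$, define

$$\Theta(u',\xi)=\int_{w_0}^{w_1}\frac{P(w')-P(v')}{\xi+v'P(v')+w'P(w')+B_0}\,dw'.$$

Let $\Delta(u')$ be the increment of $\varphi$ along this segment. It is Lipschitz in $u'$, and (8) gives

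$$\Theta\big(u',u'P(u')\big)=\Delta(u'). \tag{10}$$

We have $\Delta(u)\ne0$ and $|\Theta|\le C/\xi$. So $u'P(u')$ is bounded near $u$. On bounded ranges of $\xi$, the derivative $\partial_\xi\Theta$ has fixed sign and is bounded away from zero.

Bounded variation makes translation of $P$ Lipschitz in $L^1$ near $v$. Hence $\Theta$ is Lipschitz in $u'$, uniformly in $\xi$. Comparing (10) at two points proves the first claim.

Now suppose $P$ is Lipschitz near $v$. Differentiation under the integral gives

$$\partial_{u'}\Theta=\int_{w_0}^{w_1}\big[k_1+k_2P'(\sigma-u'-w')\big]\,dw',$$

where $k_1,k_2$ are bounded and continuous in $(u',\xi)$, uniformly in $w'$. Translation is continuous in $L^1$, so $\Theta$ is $C^1$.

The function $\Delta$ is also $C^1$. Indeed, along each endpoint path $w'=w_0$ or $w'=w_1$, the right side of (8) is continuous in $u'$ by the first claim. The implicit function theorem applied to (10) finishes the proof. □

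Hypothesis (T) follows. If $u,v\in\mathcal U$, $u+v<1$ and $P(u)\ne P(v)$, then Lemma 8 gives $w=1-u-v\in\mathcal U$. On the three-coordinate slices used above, (8) is now an exact $C^1$ form. Its closedness says

$$\Big(\sum_iP(y_i)\,dy_i\Big)\wedge\Big(\sum_iE(y_i)\,dy_i\Big)=0\quad\text{on }dy_1+dy_2+dy_3=0.$$

This is collinearity of the three points $\Gamma(y_i)$. For $d\ge4$, let $\sigma\uparrow1$.

### C.3 A nonconstant differentiable piece

Assume $P$ is not constant on $(0,1/2)$. By monotonicity of $h$, it is not constant almost everywhere there either. We prove (S).

Call $u\in(0,1)$ *good* if there are continuity points $v,w$ with $u+v+w=1$ and $P(v)\ne P(w)$. Call it *bad* otherwise. One of $v,w$ is below $1/2$, so Lemma 8 makes $P$ Lipschitz near every good point. A bad point $u$ satisfies

$$P(v)=P(1-u-v)\quad\text{for almost every }v\in(0,1-u). \tag{11}$$

Two bad points $u<u'$ give $P(v+u'-u)=P(v)$ for almost every $v\in(0,1-u')$. If bad points accumulated inside $(0,1/2)$, these arbitrarily small periods would make the distributional derivative of $P$ vanish on $(0,1/2)$. So they do not accumulate there.

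For a good $u$, we may therefore perturb its pair $(v,w)$ so that $v<1/2$ is also good. The second part of Lemma 8 gives $u\in\mathcal U$.

If (S) fails, $P$ is a nonconstant step function on $(0,1/2)$ with locally finitely many steps. Let $t<1/2$ be a jump. It is bad, so (11) produces an essential jump at $1-2t$. That point is then bad as well. Applying (11) to it gives $P(v)=P(2t-v)$ almost everywhere near $t$, contradicting the jump.

Thus (S) holds. By Proposition 7, every nonnegative norm-derived filter is positive and belongs to (I), (II) or (III).

### C.4 The ratio tests are necessary

**Lemma 9.** *Let $m:(0,\infty)\to(0,\infty)$. The following are equivalent:*

1. *$m$ is nondecreasing;*
2. *some positive, convex, one-homogeneous function $n$ on the open quadrant has a positive multiple of $(m(\tau),1)$ as a subgradient at $(\tau,1)$, for every $\tau$.*

*Proof.* With $f=n(\cdot,1)$, the subgradient condition reads

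$$f(\tau')\ge f(\tau)\,\frac{m(\tau)\tau'+1}{m(\tau)\tau+1}\qquad\text{for all }\tau,\tau'>0. \tag{12}$$

Multiplying by the same inequality with $\tau,\tau'$ exchanged gives $(m(\tau')-m(\tau))(\tau'-\tau)\ge0$.

Conversely, for nondecreasing $m$ put

$$f(\tau)=\exp\int_0^\tau\frac{d\xi}{\xi+1/m(\xi)},\qquad n(u,v)=v\,f(u/v). \tag{13}$$

Replacing $m(\xi)$ by $m(\tau)$ cannot increase the oriented integral from $\tau$ to $\tau'$. This gives (12). Hence $n$ is a supremum of linear forms with positive coefficients and has the required subgradients. □

For (I) and (II), let $s\to(t,\bar t,0,\dots,0)$. The filter is continuous and has a finite limit at zero by (9). The subgradient inequality passes to the limit. So the restriction of $N$ to the first two coordinates has a subgradient proportional to $(h(t),h(\bar t))$. Lemma 9 gives the first ratio test.

For (III), restrict $N$ to vectors $(u,ve)$, where $e=\mathbf 1/\sqrt{d-1}$. The last $d-1$ normalized coordinates are below $1/\sqrt2$. So the restricted subgradient at $(t,\bar t)$ is proportional to $(h(t),a\bar t)$. Lemma 9 gives the second test.

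### C.5 The ratio tests are sufficient

It is enough to construct a positive, symmetric, convex, one-homogeneous function $N$ on $\Omega_d$ with subgradients $g=bq$, $b>0$. These satisfy $0<g_i\le N(\mathbf 1)$. Therefore $s\mapsto\sup_zg(z)^\top|s|$ is a symmetric gauge that extends $N$ and retains the subgradients.

**Family (III).** Put $\tau=t/\bar t$ and $m(\tau)=h(t)/(a\bar t)$, and take $n$ from (13). Since $m(\tau)=\tau$ for $\tau<1$, we have $n(u,v)=\sqrt{u^2+v^2}$ for $u\le v$.

On the open set where $x_j<1/\sqrt2$ for all $j\ne i$, define

$$N(s)=n(s_i,\|s_{-i}\|_2).$$

These sets cover $\Omega_d$ because $d\ge3$. On their overlaps, each formula equals $r$. Each formula is convex, since $n$ is convex and nondecreasing. Thus $N$ is locally convex, hence convex. It has a subgradient proportional to $(m,\ s_{-i}/\|s_{-i}\|_2)$, which is a positive multiple of $q$.

**Families (I) and (II).** Take $V$ from (6), with $\gamma=1$ in (II). The case $c=0$ gives the Euclidean norm, so assume $c\ne0$.

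In (I) with $\gamma<1$, positivity near zero forces $c>0$. If $\gamma<0$, the ratio $h(t)/h(\bar t)$ tends to infinity as $t\downarrow0$. If $\gamma=0$ and $a<0$, the ratio is strictly decreasing. The test excludes both cases.

Thus $\gamma\ge0$. The function $V$ is homogeneous of degree $\gamma+1$, and Euler's identity shows that it is positive. It suffices to prove that $V$ is convex. Then $N=V^{1/(\gamma+1)}$ is positive, one-homogeneous and has convex sublevel sets, so it is convex.

In (I) with $a,c\ge0$, convexity is immediate from (6). Positivity of $h$ leaves three other cases:

- $\gamma>1$ and $c<0<a$;
- $0<\gamma<1$ and $a<0<c$;
- family (II) with $c<0$.

In each, $h'$ is decreasing and $\mu=\gamma h(t)/t-h'(t)$ is a positive constant. Its value is $a(\gamma-1)$ in (I) and $-c$ in (II). Differentiating $\nabla V=r^\gamma q$ gives

$$r^{1-\gamma}\nabla^2V=\operatorname{diag}(h'(x_i))+\mu xx^\top. \tag{14}$$

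This is positive semidefinite if all $h'(x_i)\ge0$. Otherwise relabel so that $t=x_1$ has $h'(t)<0$. The ratio test says

$$t\,h(t)\,h'(\bar t)+\bar t\,h(\bar t)\,h'(t)\ge0. \tag{15}$$

Hence $h'(\bar t)>0$. For $j>1$ we have $x_j\le\bar t$, so $h'(x_j)\ge h'(\bar t)$.

Given $v\in\mathbb R^d$, put $\bar v=\sum_{j>1}x_jv_j/\bar t$. Then $\bar v^2\le\sum_{j>1}v_j^2$. So the quadratic form (14) is at least

$$h'(t)v_1^2+h'(\bar t)\bar v^2+\mu(tv_1+\bar t\bar v)^2.$$

This binary form has a positive $\bar v^2$ coefficient. Using $t^2+\bar t^2=1$ and $th'(t)+\mu t=\gamma h(t)$, its determinant equals $\gamma$ times the left side of (15). It is therefore positive semidefinite. This proves Theorem 4. □

## D Proof of the depth–dimension law

### D.1 Scalar estimates

Each stage increases from $0$ to $1$ and satisfies $0\le f_m'\le A_m$. Jensen's inequality and $(1-z/3)^3\ge1-z$ give

$$\Big(\frac{f_m(t)}{A_mt}\Big)^3\ge(1-t^2/3)^{3m}\ge(1-t^2)^m.$$

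This says that $f_m(t)^{-2}-(A_mt)^{-2}$ is nondecreasing. Comparison with $t=1$ yields

$$f_m(t)^{-2}-1\le A_m^{-2}(t^{-2}-1).$$

Iterating gives

$$0\le H'\le K,\qquad \frac{Kt}{\sqrt{1+K^2t^2}}\le H(t)\le1.$$

In particular,

$$1-H(t)\le\frac1{2K^2t^2},\qquad \int_0^1(1-H)\le\frac1K. \tag{16}$$

### D.2 Upper bound

Let $V(s)=r\sum_i\int_0^{x_i}H$. Then

$$\nabla V=q-Mx,\qquad M=\sum_i\int_0^{x_i}\big(H(x_i)-H(u)\big)\,du\ge0.$$

Since $H(x_i)-H(u)\le H(x_i)(1-H(u))$, estimate (16) gives

$$M\le\frac{\|q\|_1}K\le\frac{\sqrt d}K\|q\|_2.$$

If $\sqrt d<K$, then $\nabla V\ne0$ and its angle to $q$ is at most $\arcsin(\sqrt d/K)\le\pi\sqrt d/(2K)$. Otherwise use $V=r$, whose gradient makes an acute angle with $q$.

### D.3 Closed curves give lower bounds

Suppose a closed piecewise $C^1$ curve in $\Omega_d$ satisfies

$$q^\top\dot s\ge\lambda\|q\|_2\|\dot s\|_2>0 \tag{17}$$

on each piece. Every competitor $g$ has zero integral around the curve, by the ordinary chain rule or by (7). So $g^\top\dot s\le0$ at some point, and there $\angle(q,g)\ge\arcsin\lambda$. Thus $\theta_d(H)\ge\lambda$.

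The curve may also have zero coordinates, provided it avoids the origin. Indeed, $q$ is continuous and nonzero on the punctured closed cone. We can translate the curve by a small multiple of $\mathbf 1$ and pass to the limit.

### D.4 Large slope

Let $\varepsilon\le1/10$ be a small absolute constant, fixed below, and assume $K\ge\varepsilon^{-2}$. Put $\psi(u)=H(u/K)$. This function is nondecreasing and $1$-Lipschitz, and

$$\frac u{\sqrt{1+u^2}}\le\psi(u)\le u.$$

**A planar loop.** Let $(v(t),u(t))$, $0\le t\le10$, traverse the boundary of $[0,1]\times[0,4]$ at unit speed. Start at the origin with $u$ increasing. Put

$$r_0=\sqrt{8+2v^2},\qquad I=\int_0^{10}\psi(u/r_0)\,\dot u\,dt.$$

For $\sqrt8\le\rho\le\sqrt{10}$ and $z=4/\rho\ge1$,

$$-\frac d{d\rho}\int_0^4\psi(u/\rho)\,du=\int_0^z\big(\psi(z)-\psi(u)\big)\,du\ge\frac{\psi(z)^2}2\ge\frac14.$$

Hence $1/12<(\sqrt{10}-\sqrt8)/4\le I\le4$. The function

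$$\xi(t)=\frac{It}{10}-\int_0^t\psi(u/r_0)\,\dot u\,dt'$$

vanishes at both endpoints and satisfies $|\xi|\le4$ and $|\dot\xi|\le2$.

**Block sizes.** Set

$$k=\min\{\lfloor d/3\rfloor,\lfloor\varepsilon^4K^2\rfloor\},\qquad j=\Big\lceil\frac{k^2}{\varepsilon^2K^2}\Big\rceil,\qquad \tau=\frac k{K\sqrt j}.$$

Then

$$1\le j\le k,\qquad \tau\le\varepsilon,\qquad \frac{\sqrt k}K\le\varepsilon,\qquad \frac j{K^2}\le\varepsilon\tau. \tag{18}$$

Only the last inequality needs comment. It is equivalent to $j^{3/2}\le\varepsilon kK$, which is clear for $j=1$. For $j\ge2$, we have $j\le2k^2/(\varepsilon K)^2$, so $j^{3/2}\le2\sqrt2\,\varepsilon^5kK\le\varepsilon kK$.

**The spectral loop.** Define

$$s(t)=\Big(\frac{2+v+\tau\xi}{\sqrt j}\mathbf 1_j,\ \ \frac{2-v}{\sqrt j}\mathbf 1_j,\ \ \frac uK\mathbf 1_k,\ \ 0,\dots,0\Big).$$

By (18),

$$|r-r_0|\le8\varepsilon,\qquad 2\le r\le4,\qquad \|\dot s\|_2\le2,\qquad \|q\|_2\le\sqrt{3k}.$$

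The normalized coordinates in the first two blocks are at least $1/(4\sqrt j)$. By (16) and (18), their filter values $H_1,H_2$ lie within $8\varepsilon\tau$ of one. Since $\sqrt j\,\tau=k/K$,

$$\begin{aligned}q^\top\dot s&=\sqrt j\,\big[H_1(\dot v+\tau\dot\xi)-H_2\dot v\big]+\frac kK\psi(u/r)\,\dot u\\&=\frac kK\big[\dot\xi+\psi(u/r_0)\dot u+O(\varepsilon)\big]=\frac kK\Big[\frac I{10}+O(\varepsilon)\Big].\end{aligned}$$

The implied constant is absolute. Fix $\varepsilon$ so that the last bracket is at least $1/200$. Then (17) holds with

$$\lambda=\frac{\sqrt k}{400\sqrt3\,K}.$$

Finally, $k\ge\min\{d/5,\varepsilon^4K^2/2\}$. This proves the lower bound for $K\ge\varepsilon^{-2}$.

### D.5 Bounded slope

Only finitely many compositions have $K<\varepsilon^{-2}$, because $A_m\ge3/2$ and $A_m\to\infty$. Let $H$ be one of them, other than the identity and $f_1$.

By the chain rule, $H'$ has a multiple zero at $1$. A polynomial $Kt+ct^\gamma$ has only simple positive critical points. So $H$ belongs to none of the three families. The necessity argument of Appendix B shows that, for $d=3$, $\omega\wedge d\omega\ne0$ at some point.

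By Darboux's theorem, there are local coordinates centered at that point in which $\omega=dZ+X\,dY-Y\,dX$. The form is strictly positive along a small counterclockwise circle centered at the origin of the plane $Z=0$. By compactness, (17) holds with some $\lambda_H>0$.

Since $H(0)=0$, padding this curve with zeros gives the same $\lambda_H$ in every dimension $d\ge3$. Taking the minimum over the finitely many compositions completes the proof of Theorem 6. □

## E Dependency audit

Theorems 1, 4 and 6 do not assume any result of Anonymous (2026). Appendix A uses the implicit function theorem, uniqueness for linear differential equations, normalization of plane curves, and Riemann–Hurwitz. Appendix C uses standard differentiability facts for convex functions and translation estimates in $L^1$. Appendix D uses Darboux's theorem only for finitely many compositions. The passage from symmetric gauges to matrix norms uses the result of Lewis stated in Section 2.
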